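# Limits of subsampling stability in selecting the number of factors

Claude

*Autonomous unpublished manuscript*

A selection rule is often called stable when most subsamples of a dataset give the same answer. The modified eigenvalue ratio criterion of Zhao et al. (2020) was introduced on this ground. We ask how stable a rule can be in the worst case. The observations are independent and identically distributed, and each subsample retains a fraction $\rho$ of them. The rule is deterministic, ignores the order of the observations, and chooses among $K$ candidates. Its only accuracy requirement is that, on a continuous simplex of models, each absent candidate is chosen with probability at most $1/K$.

As the sample size and $K$ grow, every such rule has a model in which two subsamples agree with probability at most $\rho/(2-\rho)+o(1)$. For Gaussian data and slowly growing $K$, a perturbed eigenvalue ratio criterion reaches this value under every positive definite covariance matrix. Rules that use centred Gaussian data only through the sample covariance matrix do much worse. In any dimension, their limiting worst-case agreement is at most an explicit quantity of size $K^{-(1-\rho)/(1+\rho)+o(1)}$. For strong, separated spikes, all weighted ratio criteria have the same limiting worst-case agreement, which is within a constant factor of that bound.

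**KEYWORDS**
eigenvalue ratio, high dimensionality, lower bound, noise stability, spiked population model, subsampling

## 1 | INTRODUCTION

Choosing the number of latent factors is the first step of several screening methods for correlated predictors, including profiled independence screening (PIS; Wang, 2012) and its preconditioned version (PPIS; Zhao et al., 2020). A common choice is the maximum eigenvalue ratio criterion (MERC; Ahn & Horenstein, 2013; Wang, 2012). Since the truth is unknown in applications, such choices are often judged by repeating them on subsamples (Lee & Chen, 2024; Meinshausen & Bühlmann, 2010).

Zhao et al. (2020) carried out this experiment on the gasoline dataset, drawing 48 of its 60 observations 100 times. MERC returned the values 1 and 4 with frequencies 26 and 74. They therefore multiplied the $k$th ratio by $k/(k+1)$, and the resulting modified criterion (MMERC) returned 4 every time. The experiment raises two questions. Is MMERC more stable than MERC beyond this dataset? How far could any further modification go?

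Some limits are known for other notions of stability. For independent samples, Chase, Moran, and Yehudayoff (2023) and Dixon et al. (2023) used topological arguments to find distributions under which a learner must spread its output over many values. A shared random seed removes this obstruction (Impagliazzo et al., 2022). Adrian, Soloff, and Willett (2024) obtained leave-one-out stability by returning sets of models. The preprint *Reproducibility in feature selection* (2026) bounds reproducibility one feature at a time under error constraints.

Overlapping samples also appear in the study of common randomness (Bogdanov & Mossel, 2011; Chan, Mossel, & Neeman, 2014). There the coordinates carry labels, and reading the first coordinate gives agreement $\rho$. The value $\rho/(2-\rho)$ is the agreement probability of min-wise hashing (Broder, 1997), which Bavarian et al. (2020) proved optimal for two parties who must each output an element of their own set. A statistical rule is not restricted in this way. To our knowledge, its optimal agreement on overlapping subsamples has not been determined.

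In this article, we determine that optimum as the number of candidates $K$ grows. We consider deterministic, order-invariant rules that meet a weak accuracy requirement on a simplex of models. For 80% subsamples, the optimal worst-case agreement tends to $2/3$, and the optimal profile of frequencies is 80%, 16%, 3.2%, and so on. We attain both for Gaussian data when $K$ grows slowly.

We also prove a much stronger limit for rules based on the Gaussian sample covariance matrix, whose worst-case agreement tends to zero as $K$ grows. Thus the optimal stability cannot be attained by any function of the sufficient statistic. This limit is an analogue of the theorems of Borell (1985) and Mossel, O'Donnell, and Oleszkiewicz (2010), and it holds uniformly in the dimension. Finally, for strong and separated spikes, MMERC and MERC have exactly the same limiting worst-case agreement.

Section 2 gives the framework and the results. Section 3 evaluates the bounds for 80% subsamples, and Section 4 concludes. All proofs are in the Supporting Information at the end.

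## 2 | THE METHODOLOGY AND THEORY

### 2.1 | Selection rules under subsampling

Let $X$ consist of $n$ independent observations with law $P$. The subsample size $s=s_n$ satisfies $s/n\to\rho\in(0,1)$. A *rule* is a measurable function $f$ of $s$ observations that takes values in $\{1,\ldots,K\}$, $K\ge2$, and does not depend on their order. Its subsampling frequencies are

$$
\pi_k=\binom ns^{-1}\#\{S:|S|=s,\ f(X_S)=k\}. \tag{1}
$$

Arrange them as $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$, padded with zeros, and let $T_j=\pi_{(1)}+\cdots+\pi_{(j)}$. If $S$ and $S'$ are independent uniform subsets of size $s$, the *agreement* of $f$ is

$$
A(f,P)=\Pr\{f(X_S)=f(X_{S'})\}=E\sum_k\pi_k^2. \tag{2}
$$

A constant rule has agreement one, so some accuracy must be required. Consider laws $P_\gamma$ indexed by the simplex $\{\gamma\in\mathbf R^K:\gamma_k\ge0,\ \sum_k\gamma_k=1\}$, where $\gamma_k$ measures the strength of candidate $k$.

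**Definition 1.** A rule is *sound* on this family if $\Pr_\gamma\{f(X_S)=k\}\le1/K$ whenever $\gamma_k=0$.

In words, an absent candidate is chosen no more often than by a uniform guess. For $K=2$, soundness means being right with probability at least $1/2$ at the two endpoints.

### 2.2 | Spiked population model

Our main example is the following. Fix $p>K$, a number $L>0$, an orthonormal basis, and a base spectrum $l_1^0\ge\cdots\ge l_p^0>0$. Let $P_\gamma=N(0,\Sigma_\gamma)$, where $\Sigma_\gamma$ has this eigenbasis and eigenvalues

$$
l_j=l_j^0\exp\Big(L\sum_{k=j}^K\gamma_k\Big)\quad(j\le K),\qquad l_j=l_j^0\quad(j>K). \tag{3}
$$

The $k$th eigenvalue ratio is thereby multiplied by $e^{L\gamma_k}$. With a constant base spectrum, (3) is a spiked population model. Soundness then says that the rule seldom places the change point between two equal eigenvalues.

Screening gives a second example. Let the predictors be centred Gaussian, and let $y=L\sum_{k\le K}\gamma_kx_k+\varepsilon$ with independent nondegenerate Gaussian noise. The rule reports which of the first $K$ predictors is ranked highest.

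### 2.3 | Limits on stability

The first theorem needs no distributional assumption. The numbered conditions are collected in Section 2.4.

**Theorem 1.** *Suppose that the family is continuous and the rule is sound (Conditions 1 and 2). Then there is a point $\gamma^*$ with the following properties.*

*(a) For each $\eta>0$, there is $K_0=K_0(\rho,\eta)$ such that, for $K\ge K_0$ and all large $n$,*

$$
\Pr\nolimits_{\gamma^*}\{T_j\le1-(1-\rho)^j+\eta\ \text{ for all }j\}\ge1-\eta,
\qquad
A(f,P_{\gamma^*})\le\frac{\rho}{2-\rho}+\eta. \tag{4}
$$

*(b) For every $K$, we have $A(f,P_{\gamma^*})\le\rho+(1-\rho)/K+o(1)$. If $\rho=1-1/m$ for an integer $m\ge2$, then also*

$$
A(f,P_{\gamma^*})\le\frac{\rho}{2-\rho}+\frac{2}{m+1}K^{-1/m}+o(1). \tag{5}
$$

*The required size of $n$ and the $o(1)$ terms do not depend on $K$, the rule, or the family.*

Part (a) concerns the frequencies actually observed on a dataset. When $K$ is large and the data come from $P_{\gamma^*}$, the most frequent answer is unlikely to occur on much more than a fraction $\rho$ of the subsamples.

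For the second theorem, let $\Phi$ be the standard normal distribution function, and let $G,G'$ be standard normal with correlation $\rho$. Define

$$
J(x,y)=\Pr\{G\le\Phi^{-1}(x),\ G'\le\Phi^{-1}(y)\},\qquad
\Lambda(q)=J(q,q),\qquad B_K=K\Lambda(1/K). \tag{6}
$$

The sequence $B_K$ is decreasing, with $B_2=1-\arccos(\rho)/\pi$ and $B_K=K^{-(1-\rho)/(1+\rho)+o(1)}$ as $K\to\infty$.

**Theorem 2.** *Fix $K$. Suppose in addition that the observations are centred Gaussian and that the rule is a function of $X_S^TX_S$ (Conditions 1–3). Then*

$$
A(f,P_{\gamma^*})\le B_K+o(1), \tag{7}
$$

*where the $o(1)$ term is uniform over the dimension, the rule, and the family.*

Theorem 2 covers every sound criterion computed from the singular values. It also covers the screening example whenever the ranking is sound and is computed from the Gram matrix of $(X_S,y_S)$. The uncentred PIS and PPIS rankings are of this form.

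The Majority Is Stablest theorem of Mossel et al. (2010) does not yield (7) directly, because its error depends on the smallest atom of the sampling distribution. Indeed, Theorem 4 below shows that (7) is false for general rules on Gaussian data.

### 2.4 | Conditions and assumptions

Throughout, $C$ denotes an absolute constant whose value may change.

Condition 1: The map $\gamma\mapsto P_\gamma$ is continuous in total variation.

Condition 2: The rule is sound in the sense of Definition 1.

Condition 3: Each $P_\gamma$ is a centred Gaussian law, and $f(X_S)$ is a function of $X_S^TX_S$.

Condition 4: The covariance matrix is positive definite, $p>K$, and its eigenvalues satisfy $l_k\ge2l_{k+1}$ for $k\le K$ and

$$
s\,l_{K+2}+\sum_{j\ge K+2}l_j\le s^{1/4}l_{K+1},
$$

where $l_{K+2}=0$ if $p=K+1$.

Both examples in Section 2.2 satisfy Condition 1. Condition 4 describes strong, separated spikes, and it is assumed only in Theorem 3. Rules that use the labels of the observations, or whose agreement is averaged over a shared external seed, are outside our framework.

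### 2.5 | Detecting the biggest change point

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $X_S$. For positive weights $w_k$, define

$$
\hat d_w=\arg\max_{k\le K}\ w_k\mu_k^2/\mu_{k+1}^2. \tag{8}
$$

With the search capped at $K$, the weights $w_k=1$ give MERC and $w_k=k/(k+1)$ give MMERC.

**Theorem 3.** *Fix $K$ and $w$, and let the observations be $N(0,\Sigma)$. The infimum of the agreement of $\hat d_w$ over all $\Sigma$ satisfying Condition 4 converges to a number $a_K(\rho)$ that does not depend on $w$. Moreover,*

$$
a_2(\rho)=B_2,\qquad B_K/27\le a_K(\rho)\le B_K. \tag{9}
$$

Changing the weights therefore moves the unstable models without changing the worst case. The rule $\hat d_w$ is sound on (3) once $L$ is large (Lemma 3). Hence Theorem 2 is exact for $K=2$ and sharp up to a constant factor for every $K$.

To do better, a rule must use more than the sample covariance matrix. We combine the min-wise idea of Broder (1997) with the randomized rounding idea of Impagliazzo et al. (2022), taking the seed from the data. Let $U$ be the fractional part of $\log\min_{i\in S}|x_{i1}|$. For $0<\epsilon\le1$, define the *anchored ratio criterion*

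$$
\hat d_A=\arg\max_{k\le K}\Big\{\log\big(w_k\mu_k^2/\mu_{k+1}^2\big)+\epsilon kU/K\Big\}. \tag{10}
$$

This rule is deterministic and ignores the order of the observations. The weighted ratio it selects is always within a factor $e^\epsilon$ of the largest one. In particular, it equals $\hat d_w$ whenever the largest weighted ratio exceeds all the others by more than that factor.

**Theorem 4.** *Let $K$, $\epsilon$, and $w$ depend on $n$, with $K^9=o(\epsilon^2s)$. Uniformly over $p>K$ and all positive definite $\Sigma$, the rule $\hat d_A$ satisfies*

$$
A\big(\hat d_A,N(0,\Sigma)\big)\ge\frac{\rho}{2-\rho}-o(1),
\qquad
T_j\ge1-(1-\rho)^j-o_p(1)\ \text{ for each fixed }j. \tag{11}
$$

Thus all the bounds in (4) are attained by a single rule.

**Corollary 1.** *Consider any sequence of families (3) with $K\to\infty$ and $K^9=o(s)$. If $L=L_n$ is sufficiently large, then*

$$
\sup_{f\ \mathrm{sound}}\ \inf_\gamma A(f,P_\gamma)\longrightarrow\frac{\rho}{2-\rho}.
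$$

## 3 | NUMERICAL STUDIES

Table 1 evaluates the bounds at $\rho=0.8$, the fraction used for the gasoline dataset. The entries come from the formulas above and are not simulation results.

**TABLE 1** Bounds on the limiting worst-case agreement for 80% subsamples

| | $K=2$ | $K=5$ | $K=10$ | $K=100$ | $K\to\infty$ |
|---|---|---|---|---|---|
| Any sound rule, at most | 0.900 | 0.840 | 0.820 | 0.799 | 2/3 |
| Sound Gaussian covariance rule, at most | 0.795 | 0.645 | 0.562 | 0.377 | 0 |
| Anchored criterion on Gaussian data, at least | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |

With five or more candidates, the anchored criterion is asymptotically more stable in the worst case than every sound rule based on the sample covariance matrix.

## 4 | CONCLUSION

For sound, deterministic, order-invariant rules in the spiked family (3) with large $L$, the optimal worst-case agreement tends to $\rho/(2-\rho)$ as the number of candidates grows slowly. Restricting attention to the sample covariance matrix reduces this limit to zero. Under Condition 4, reweighting the eigenvalue ratios has no effect on the limiting worst case.

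These results do not conflict with consistency when one population ratio dominates all the others, as Zhao et al. (2020) assume. The least stable model need not have a dominant ratio. They do show that unanimity on one dataset is not a uniform property of a sound rule. They also show that stability need not reflect accuracy, since the anchored criterion gains its advantage by resolving near-ties with a single observation. For fixed $K$, we have not determined the exact optimum over all rules.

## SUPPORTING INFORMATION

### S1 | Preliminary lemmas

The first lemma is a fixed-point argument of the kind used by Chase et al. (2023) and Dixon et al. (2023). It supplies the point $\gamma^*$ in Theorems 1 and 2.

**Lemma 1.** *Under Conditions 1 and 2, there is $\gamma^*$ with $\Pr_{\gamma^*}\{f=k\}=1/K$ for every $k$.*

*Proof.* The functions $q_k(\gamma)=\Pr_\gamma\{f=k\}$ are continuous. Put $e_k=(1/K-q_k)_+$ and $e=\sum_ke_k$. By Brouwer's theorem, the map $\gamma\mapsto((\gamma_k+e_k)/(1+e))_{k\le K}$ has a fixed point, at which $e_k=e\gamma_k$.

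Suppose $e>0$. Then $q_k<1/K$ when $\gamma_k>0$, while soundness gives $q_k\le1/K$ when $\gamma_k=0$. This contradicts $\sum_kq_k=1$. Hence $e=0$, and all $q_k$ equal $1/K$. ∎

Let $\psi(c)$ be the probability that $f$ agrees on two samples of size $s$ that share exactly $c$ observations and are otherwise independent.

**Lemma 2.** *We have $\psi(c)\le c/s+(1-c/s)\sum_k\Pr\{f=k\}^2$. If $c_n$ is any random overlap, independent of the observations, with $c_n/s\to\rho$ in probability, then $A(f,P)=E\psi(c_n)+o(1)$ uniformly in $f$, $K$, and $P$.*

*Proof.* Apply the Hoeffding decomposition to each indicator $1\{f=k\}$. Let $W_j$ be the total squared norm of the components of order $j$, summed over $k$. By symmetry,

$$
\psi(c)=\sum_{j=0}^sW_j\binom cj\Big/\binom sj,\qquad \sum_jW_j=1,\qquad W_0=\sum_k\Pr\{f=k\}^2.
$$

The first claim follows because $\binom cj/\binom sj\le c/s$ for $j\ge1$.

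The formula also shows that $\psi$ is nondecreasing and convex, so $0\le\psi(c+1)-\psi(c)\le1/(s-c)$. Finally, $A(f,P)=E\psi(|S\cap S'|)$, and the hypergeometric overlap satisfies $|S\cap S'|/s\to\rho$ in probability. Since $\rho<1$, the second claim follows. ∎

**Lemma 3.** *Let $s>K$. In the family (3), both $\hat d_w$ and $\hat d_A$ are sound for all sufficiently large $L$.*

*Proof.* In the eigenbasis, $X_S=Z\,\mathrm{diag}(l_j)^{1/2}$ with $Z$ standard Gaussian. Let $\sigma>0$ be the smallest singular value of the first $K+1$ columns of $Z$. The Courant–Fischer formula gives

$$
l_k\sigma^2\le\mu_k^2\le l_k\|Z\|^2,\qquad k\le K+1. \tag{S1}
$$

Each sample ratio is therefore within a factor $\kappa=\|Z\|^2/\sigma^2$ of the population ratio. If $\gamma_k=0$, then some other $\gamma_j\ge1/K$. Either rule can then choose $k$ only if $\kappa^2\ge c_0e^{L/K-1}$, where $c_0>0$ depends only on the weights and the base spectrum. The law of $\kappa$ does not depend on $\gamma$ or $L$, so this event has probability at most $1/K$ for large $L$. ∎

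We also record some properties of (6). Let $\varphi$ be the standard normal density, $u=\Phi^{-1}(x)$, and $v=\Phi^{-1}(y)$. Let $\varphi_\rho$ be the density of $(G,G')$ at $(u,v)$. Differentiation gives

$$
J_x=\Phi\Big(\frac{v-\rho u}{\sqrt{1-\rho^2}}\Big),\quad
J_{xx}=-\frac{\rho\varphi_\rho}{\varphi(u)^2},\quad
J_{xy}=\frac{\varphi_\rho}{\varphi(u)\varphi(v)},\quad
J_{yy}=-\frac{\rho\varphi_\rho}{\varphi(v)^2}. \tag{S2}
$$

Since $J$ is concave in $x$, with $J(0,y)=0$ and $J(1,y)=y$, we have $J(x,y)\ge xy$. Next,

$$
\Lambda'(q)=2\Phi\Big(\sqrt{\tfrac{1-\rho}{1+\rho}}\ \Phi^{-1}(q)\Big) \tag{S3}
$$

is increasing, so $\Lambda$ is convex and $B_K$ is decreasing. Concavity in $x$ gives $\Lambda(q)\ge qJ_x(q,q)=q\Lambda'(q)/2$, so $\Lambda(q)/q^2$ is nonincreasing. The stated order of $B_K$ follows from $q\Lambda'(q)/2\le\Lambda(q)\le q\Lambda'(q)$ and the normal tail estimate.

### S2 | Proof of Theorem 1

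We work under $P_{\gamma^*}$ and use the following inequality of Finner (1992). If $h_1,\ldots,h_M$ are nonnegative functions of independent variables, and each variable enters at most $d$ of them, then

$$
E\prod_ih_i\le\prod_i(Eh_i^d)^{1/d}. \tag{S4}
$$

The idea is that, when $K$ is large, subsamples with the same answer must have some data in common. The counting argument of Bavarian et al. (2020) then applies.

*Part (a), Step 1: a finite system of subsamples.* Fix integers $r<M$ with $r/M>\rho$, and put $b=\lfloor s/r\rfloor$. For large $n$, the set $\{1,\ldots,n\}$ contains the following disjoint sets:

- blocks $C_1,\ldots,C_M$, each of size $b$;
- a set $R_I$ of size $s-rb<r$ for each $r$-element subset $I$ of $\{1,\ldots,M\}$.

The set $S_I=R_I\cup\bigcup_{i\in I}C_i$ has size $s$. Let $Y$ be a uniformly random reordering of $X$, so that its entries are again independent with law $P_{\gamma^*}$. Give $I$ the label $f(Y_{S_I})$, and let $\nu_k$ be the fraction of the sets $I$ with label $k$. Then $E(\nu_k\mid X)=\pi_k$.

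*Step 2: equal labels force a common block.* Let $\mathcal B$ be the event that there are sets $I_1,\ldots,I_M$, all with the same label, such that $i\notin I_i$ for each $i$. Repetitions are allowed.

Fix such a tuple of sets. The block $C_i$ is absent from $S_{I_i}$. The set $R_I$ is absent from $S_{I_i}$ for every $i\in I$, because $I_i\ne I$. Hence each observation belongs to at most $M-1$ of the $M$ subsamples. By (S4), all $M$ labels equal a given $k$ with probability at most $K^{-M/(M-1)}$. Summing over $k$ and over the tuples gives

$$
\Pr(\mathcal B)\le\delta:=2^{M^2}K^{-1/(M-1)}.
$$

*Step 3: counting.* Outside $\mathcal B$, each label $k$ has an index $i(k)$ that belongs to every $I$ with that label. A set carrying one of $j$ given labels must therefore meet a fixed collection of at most $j$ indices. The total $\nu$-mass of these labels is at most

$$
t_j=1-\binom{M-j}{r}\Big/\binom Mr,
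$$

where $t_j=1$ for $j>M-r$. Apply this to the $j$ labels with the largest $\pi_k$, which are determined by $X$. We obtain

$$
T_j\le t_j+\Pr(\mathcal B\mid X)\quad\text{for all }j.
$$

Put $g_j=\rho(1-\rho)^{j-1}$ and $H_j=g_1+\cdots+g_j=1-(1-\rho)^j$. As $M\to\infty$ and $r/M\to\rho$, we have $t_j\to H_j$ for each $j$. Since $t_j\le1$ and $H_j\to1$, we can choose $r$ and $M$ so that $t_j\le H_j+\eta/6$ for all $j$. Then choose $K_0$ so that $\sqrt\delta\le\eta/6$ for $K\ge K_0$. By Markov's inequality, with probability at least $1-\eta/6$,

$$
T_j\le H_j+\eta/3\quad\text{for all }j.
$$

This proves the first bound in (4). On the same event, two summations by parts give

$$
\begin{aligned}
\sum_j\pi_{(j)}^2
&=\sum_j(\pi_{(j)}-\pi_{(j+1)})T_j
\le\sum_j\pi_{(j)}g_j+\frac\eta3\\
&=\sum_j(g_j-g_{j+1})T_j+\frac\eta3
\le\sum_jg_j^2+\frac{2\eta}3 .
\end{aligned}
$$

As $\sum_jg_j^2=\rho/(2-\rho)$, the second bound in (4) follows.

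*Part (b).* The first bound follows from Lemmas 1 and 2. For (5), take $m+1$ independent blocks of $b=\lfloor s/m\rfloor$ observations. Form $m+1$ samples by leaving out one block at a time and adding $s-mb$ fresh observations to each. Any two samples share exactly $c=(m-1)b$ observations.

Unless all $m+1$ answers coincide, at most $\binom m2$ pairs agree. By (S4) with $d=m$, they all coincide with probability at most $K\cdot K^{-(m+1)/m}=K^{-1/m}$. Hence

$$
\binom{m+1}2\psi(c)\le\binom m2+mK^{-1/m}.
$$

Since $c/s\to\rho$ and $(m-1)/(m+1)=\rho/(2-\rho)$, Lemma 2 gives (5). ∎

### S3 | Proof of Theorem 2

We use the martingale interpolation of De, Mossel, and Neeman (2016). The new ingredient is the following bound, which does not depend on $p$.

**Lemma 4.** *Let $Z$ be an $N\times p$ standard Gaussian matrix with first row $z_1$. Let $h(Z)\in[0,1]$ satisfy $h(OZ)=h(Z)$ for every orthogonal $O$. Then $\Delta=E(h\mid z_1)-Eh$ satisfies $E|\Delta|^3\le124N^{-3/2}$.*

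*Proof.* We use three standard facts about Gaussian chaos (Janson, 1997, Chapters 4 and 5):

- The degree-$d$ Hermite component $h_d$ corresponds isometrically to a symmetric tensor in $(\mathbf R^N\otimes\mathbf R^p)^{\otimes d}$.
- Conditioning on an orthogonal projection $\Pi Z$ applies $\Pi^{\otimes d}$ to this tensor.
- A polynomial of degree at most two has $L^3$ norm at most twice its $L^2$ norm.

Each $h_d$ inherits the invariance of $h$. Thus the $L^2$ norm of $E(h_d\mid Z^Tu)$ is the same for all unit vectors $u\in\mathbf R^N$. Averaging over a uniform $u$, we find that $\Delta_d=E(h_d\mid z_1)$ satisfies

$$
E\Delta_d^2\le\big\|E(uu^T)^{\otimes d}\big\|_{\mathrm{op}}\,Eh_d^2. \tag{S5}
$$

The operator norm is nonincreasing in $d$, because $0\preceq uu^T\preceq I$. For $d=1$, it equals $1/N$.

For $d=3$, it is the supremum of $E\langle Q,u^{\otimes3}\rangle^2$ over symmetric tensors $Q$ of unit norm. For a standard Gaussian $g\in\mathbf R^N$, Wick's formula and the Cauchy–Schwarz inequality give

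$$
E\langle Q,g^{\otimes3}\rangle^2=6+9\sum_k\Big(\sum_iQ_{iik}\Big)^2\le15N.
$$

Since $g/\|g\|$ is independent of $\|g\|$ and $E\|g\|^6\ge N^3$, the norm for $d=3$ is at most $15/N^2$.

Write $\Delta=\Delta_{\rm lo}+\Delta_{\rm hi}$, where $\Delta_{\rm lo}=\Delta_1+\Delta_2$. By (S5), $E\Delta_{\rm lo}^2\le1/N$ and $E\Delta_{\rm hi}^2\le15/N^2$. Hence $E|\Delta_{\rm lo}|^3\le8N^{-3/2}$. One of the two parts has absolute value at least $|\Delta|/2$, and $|\Delta|\le1$. Therefore

$$
|\Delta|^3\le8|\Delta_{\rm lo}|^3+4\Delta_{\rm hi}^2.
$$

Taking expectations proves the lemma. ∎

*Proof of Theorem 2.* Write a sample from $P_{\gamma^*}$ as $Z\Sigma^{1/2}$. Fix a label $k$ and $\eta\in(0,1/2)$, and set

$$
h(Z)=\eta+(1-2\eta)1\{f(Z\Sigma^{1/2})=k\}.
$$

Let $t=s-\lceil\sqrt s\rceil$, and construct $Z'$ row by row, independently. For $i\le t$, let $z_i'=z_i$ with probability $\rho$, and otherwise draw $z_i'$ afresh. For $i>t$, always draw it afresh. The overlap, divided by $s$, tends to $\rho$ in probability.

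Put $M_i=E\{h(Z)\mid z_1,\ldots,z_i\}$, and define $M_i'$ in the same way from $Z'$. Both martingales take values in $[\eta,1-\eta]$. Condition on the first $i-1$ rows of both matrices, where $i\le t$. The next increments are then centred functions $\alpha(z_i)$ and $\beta(z_i')$, and

$$
E\{\alpha(z_i)\beta(z_i')\}=\rho E\{\alpha(z_i)\beta(z_i)\}\le\rho\|\alpha\|_2\|\beta\|_2.
$$

Expand $J(M_i,M_i')$ about $(M_{i-1},M_{i-1}')$. The linear term has mean zero. By (S2), the quadratic term has mean at most

$$
-\frac{\rho\varphi_\rho}2\Big(\frac{\|\alpha\|_2}{\varphi(u)}-\frac{\|\beta\|_2}{\varphi(v)}\Big)^2\le0.
$$

With the first $i-1$ rows fixed, Condition 3 makes $h$ invariant under orthogonal transformations of the remaining $s-i+1$ rows. The third derivatives of $J$ are bounded on $[\eta,1-\eta]^2$. Lemma 4 therefore bounds the mean of the remainder by $C_{\rho,\eta}(s-i+1)^{-3/2}$, where $C_{\rho,\eta}$ depends only on $\rho$ and $\eta$.

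Summing over $i\le t$ and using $xy\le J(x,y)$, we obtain

$$
E\{h(Z)h(Z')\}=E(M_tM_t')\le EJ(M_t,M_t')\le\Lambda(Eh)+2C_{\rho,\eta}s^{-1/4}.
$$

The function $h$ differs from the indicator by at most $\eta$, and $\Lambda$ is 2-Lipschitz by (S3). So both samples give the answer $k$ with probability at most $\Lambda(1/K)+4\eta+2C_{\rho,\eta}s^{-1/4}$. Sum over $k$, apply Lemma 2, and let first $n\to\infty$ and then $\eta\to0$. ∎

### S4 | Proof of Theorem 3

*Step 1: a uniform expansion.* In the eigenbasis, split $X_S=(X_1,X_2)$ after column $K+1$. A matrix with $s$ independent $N(0,\Gamma)$ rows has expected operator norm at most $(s\|\Gamma\|)^{1/2}+(\mathrm{tr}\,\Gamma)^{1/2}$ (Gordon, 1985). Condition 4 thus gives $\|X_2\|^2=O_p(s^{1/4}l_{K+1})$. By Weyl's inequality, deleting $X_2$ changes each $\mu_k^2$ by at most $\|X_2\|^2$.

Write $X_1^TX_1/s=D_l^{1/2}(I+\Xi)D_l^{1/2}$, where $D_l=\mathrm{diag}(l_1,\ldots,l_{K+1})$. The law of $\Xi$ does not depend on $\Sigma$, and $\|\Xi\|=O_p(s^{-1/2})$. By the Courant–Fischer formula, the $k$th eigenvalue of $X_1^TX_1/s$ is $l_k(1+\tau)$ with $|\tau|\le\|\Xi\|$. The matrix

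$$
I+\Xi-l_k(1+\tau)D_l^{-1}
$$

is singular, and its $(k,k)$ entry is $\Xi_{kk}-\tau$.

Suppose $\|\Xi\|\le1/5$. For $j\ne k$, the separation in Condition 4 gives $|1-l_k(1+\tau)/l_j|\ge2/5$. Deleting row and column $k$ therefore leaves a matrix whose inverse has norm at most 5. The Schur complement must vanish, so $|\tau-\Xi_{kk}|\le5\|\Xi\|^2$. Uniformly under Condition 4,

$$
\log\mu_k^2=\log(sl_k)+\Xi_{kk}+O_p(s^{-3/4}),\qquad k\le K+1. \tag{S6}
$$

*Step 2: the limit.* Let $(G_k,G_k')$, $k\le K+1$, be independent copies of $(G,G')$. Put $D_k=G_k-G_{k+1}$ and $D_k'=G_k'-G_{k+1}'$, and let

$$
\theta_k=\sqrt{s/2}\,\log(w_kl_k/l_{k+1}).
$$

Multiply the logarithms of the weighted ratios of the two subsamples by $\sqrt{s/2}$, and subtract $\theta$. By (S6) and the central limit theorem, the resulting vectors converge jointly to $(D,D')$ along every sequence satisfying Condition 4.

The limit has a density, so the convergence is uniform over convex sets (Ranga Rao, 1962). The event that both maximizers equal $k$ is a convex set. Hence the agreement equals $\alpha(\theta)+o(1)$ uniformly, where

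$$
\alpha(\theta)=\Pr\{\arg\max_k(\theta_k+D_k)=\arg\max_k(\theta_k+D_k')\}.
$$

Adding a common constant to the $\theta_k$ does not change $\alpha$. Up to such a constant, every $\theta\in\mathbf R^K$ occurs under Condition 4, because all $K$ ratios may be multiplied by a large common factor. The infimum therefore converges to $a_K(\rho)=\inf_\theta\alpha(\theta)$, which does not involve $w$.

*Step 3: the bounds.* Take a family (3) whose base spectrum satisfies Condition 4. All its members then satisfy Condition 4, so Lemma 3 and Theorem 2 give $a_K\le B_K$.

For the lower bound, fix $\theta$. Choose $t$ so that the probabilities $p_k=\Pr(\theta_k+D_k>t)$ sum to $1/3$. The event

$$
\mathcal E_k=\{\theta_k+D_k>t,\ \theta_k+D_k'>t\}
$$

has probability $\Lambda(p_k)$.

For $j\ne k$, we can write $D_j=-cD_k+R$ with $c\in\{0,1/2\}$ and $R$ independent of $(D_k,D_k')$. Given $D_k$, the events $\mathcal E_k$ and $\{\theta_j+D_j>t\}$ are thus independent. Their conditional probabilities are respectively nondecreasing and nonincreasing in $D_k$. It follows that

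$$
\Pr(\mathcal E_k,\ \theta_j+D_j>t)\le\Lambda(p_k)p_j.
$$

The same holds with $D_j'$ in place of $D_j$. By a union bound, both maximizers equal $k$ with probability at least $\Lambda(p_k)(1-2/3)$. Convexity of $\Lambda$ and monotonicity of $\Lambda(q)/q^2$ now give

$$
\alpha(\theta)\ge\frac K3\Lambda\Big(\frac1{3K}\Big)\ge\frac{B_K}{27}.
$$

For $K=2$, the choice is a threshold on a single normal variable. If $q$ is the probability of choosing 1, then $\alpha=1-2\{q-\Lambda(q)\}$. By (S3), this is smallest at $q=1/2$, where it equals $B_2$. ∎

### S5 | Proofs of Theorem 4 and Corollary 1

**Lemma 5.** *Let $s\ge16$ and $k\le\min(p,s/4)$. For every positive definite $\Sigma$, the statistic $F_k=\sum_{j\le k}\log\mu_j^2$ has variance at most $12k^2/s$.*

*Proof.* The argument for (S1) shows that $F_k$ is square integrable. Let $U_k$ and $V_k$ hold the top $k$ left and right singular vectors of $X_S$, and let $h_i$ be the squared norm of row $i$ of $U_k$. Let $X_{-i}$ be $X_S$ without row $i$, and let $F_k^{-i}$ be the corresponding statistic. Then $F_k^{-i}\le F_k$, and by interlacing,

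$$
\exp(F_k^{-i})\ge\det(V_k^TX_{-i}^TX_{-i}V_k)=(1-h_i)\exp(F_k).
$$

Thus $0\le F_k-F_k^{-i}\le h_i/(1-h_i)$.

The law of $X_S$ is invariant under left rotations, so $h_i$ has the $\mathrm{Beta}(k/2,(s-k)/2)$ distribution. The Efron–Stein inequality states that $\mathrm{var}(F_k)\le\sum_iE(F_k-F_k^{-i})^2$ (Boucheron, Lugosi, & Massart, 2013, Theorem 3.1). Hence

$$
\mathrm{var}(F_k)\le\frac{s\,k(k+2)}{(s-k-2)(s-k-4)}\le\frac{12k^2}s.\qquad∎
$$

**Lemma 6.** *The variable $U$ in (10) has a density bounded by 2.*

*Proof.* The variable $V=\min_{i\in S}|x_{i1}|$ has a nonincreasing density $\chi$ on $(0,\infty)$. The density of $U$ at $u$ is $\sum_{j\in\mathbf Z}v_j\chi(v_j)$, where $v_j=e^{u+j}$. Monotonicity gives

$$
(1-e^{-1})v_j\chi(v_j)\le\int_{v_{j-1}}^{v_j}\chi(v)\,dv.
$$

Summing over $j$ gives the bound $1/(1-e^{-1})<2$. ∎

*Proof of Theorem 4.* Let $R_k=\log(w_k\mu_k^2/\mu_{k+1}^2)$, $m_k=ER_k$, and $\xi=\max_{k\le K}|R_k-m_k|$. With $F_0=0$, we have $R_k=\log w_k+2F_k-F_{k-1}-F_{k+1}$. Lemma 5 therefore gives $E\xi^2\le CK^3/s$.

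Define the nonrandom function

$$
d(u)=\arg\max_{k\le K}(m_k+\epsilon ku/K),
$$

with ties resolved by the smallest index. If $\hat d_A\ne d(U)$, then two of the numbers $m_k+\epsilon kU/K$ are within $2\xi$ of each other. For a given pair of indices, the values of $U$ that bring them within $2t$ form an interval of length at most $4tK/\epsilon$. By Lemma 6 and Markov's inequality, with $t=(\epsilon/s)^{1/3}$,

$$
\Pr\{\hat d_A\ne d(U)\}\le\frac{CK^3}{st^2}+\frac{4K^3t}{\epsilon}\le CK^3(\epsilon^2s)^{-1/3}=o(1). \tag{S7}
$$

This bound needs no independence between $U$ and $\xi$.

Two subsamples have the same $U$ if the observation in $S\cup S'$ with the smallest $|x_{i1}|$ belongs to $S\cap S'$. By exchangeability, this has probability

$$
E\frac{|S\cap S'|}{|S\cup S'|}\longrightarrow\frac\rho{2-\rho}.
$$

Together with (S7), this proves the first bound in (11).

For the second bound, condition on $X$ and consider the $j$ observations with the smallest $|x_{i1}|$. A uniform subsample contains at least one of them with probability $1-\binom{n-j}s/\binom ns$. On that event, $d(U)$ takes one of at most $j$ values determined by $X$. Hence

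$$
T_j\ge1-\binom{n-j}s\Big/\binom ns-\Pr\{\hat d_A\ne d(U)\mid X\}.
$$

The ratio of binomial coefficients tends to $(1-\rho)^j$, and the last term is $o_p(1)$ by (S7). ∎

*Proof of Corollary 1.* Theorem 1(a) gives the upper bound. For the lower bound, take $\hat d_A$ with $\epsilon=1$ and unit weights. It is sound for large $L$ by Lemma 3, and Theorem 4 applies uniformly in $\gamma$. ∎
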